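\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Instance-optimal Runtime Validation of Lipschitz-continuous Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many evaluations of a black-box Lipschitz-continuous model are needed to conclude, with risk $\delta$, that all but a fraction $\eta$ of the parameters are inconsistent with a trace. The ModelGuard bound needs at least $\ln(2/\delta)/(2\delta^2\eta^2)$ evaluations, and classical randomized verification needs about $\ln(1/\delta)/\eta$. We show that on a box the optimal number is described, trace by trace, by an explicit integral. We give anytime deciders that attain it, and a matching lower bound for all adaptive randomized deciders whenever the supplied Lipschitz constant exceeds the true one. For fixed risk, a loose constant and small margins, the bounds agree up to a factor independent of the dimension. In two analytical case studies, the gain over both random sampling and exact coverage is quadratic in $1/\eta$ and exponential in the dimension, respectively.
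\end{abstract}

\section{Introduction}

A safety argument for an autonomous system applies only while the model behind it describes the system. A runtime monitor should therefore ask whether any value of the model's parameters explains the observed trace. For a neural network or a simulator, often the only available tools are evaluation of the model and a bound $L$ on its Lipschitz constant. One good parameter shows that a trace is consistent. Evidence of inconsistency is much more expensive.

ModelGuard, introduced by \citet{mg}, measures this evidence by a confidence $\gamma$, a lower bound on the fraction of parameters that fail to explain the trace. Its main theorem computes $\gamma$ from $K$ uniform samples, with overconfidence risk $\delta$. However poorly the model fits, that formula leaves $1-\gamma$ of order at least $1/(\delta\sqrt K)$. Its authors report that high confidence at low risk is too slow to reach at runtime.

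Two other lines of work bear on the problem. In randomized verification, \citet{kt} and \citet{tbd} obtain $\gamma=\delta^{1/K}$ without any continuity. \citet{esl} use Lipschitz continuity to turn such statements into worst-case ones, and \citet{maurer} estimates the mass left uncovered by random balls. These results use independent samples. The second line, going back to \citet{piy}, chooses points adaptively and eliminates regions with certainty. \citet{bernard} obtain deterministic bounds on a failure probability in this way, at the optimal worst-case rate under a level-set condition. For certified optimization, which corresponds to $\gamma=1$, \citet{hjl} and \citet{bcg} describe the cost of each instance by an integral. The closest result to ours is that of \citet{zhao}, who removes a logarithm from the lower bound of \citet{bcg} and extends it to randomized algorithms. These instance-wise results do not address $\gamma<1$, and their upper and lower bounds differ by a factor exponential in the dimension $n$, even for constant functions.

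In this work we characterize the cost of every confidence level $1-\eta$ at every risk $\delta\le1/4$. Let $r(x)$ be the excess output error of the parameter $x$, divided by $L$, and let $\bar r$ be $r$ truncated from below at its $\eta$-quantile. On a parameter box $\X$ of volume one, the cost is
\begin{equation}\label{eq:intro}
\int_\X\min\left\{\frac{1}{(2\bar r(x))^n},\ \frac{\ln(1/\delta)}{(\eta^{1/n}+2\bar r(x))^n}\right\}dx ,
\end{equation}
in the sense made precise in Corollary~\ref{cor:opt}. The first term is the price of elimination. The second is the price of a random test that uses the observed errors through the Brunn--Minkowski inequality. Since the minimum is taken pointwise, \eqref{eq:intro} can be far below what either earlier approach achieves.

Our contributions are: 1) a simple anytime decider that is valid on any bounded parameter space, never needs more than $2\ln(1/\delta)/\eta$ evaluations, and attains \eqref{eq:intro} on boxes of fixed dimension; 2) a second decider whose constant does not grow with $n$ when $L$ is loose and the margins are small; 3) a matching lower bound for each trace, with no logarithmic loss in $\eta$ or $\delta$; 4) a proof that an exponential overhead in $n$ is unavoidable when $L$ is not loose.

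Section~\ref{sec:prob} states the problem. Section~\ref{sec:approach} presents the deciders and their optimality, Section~\ref{sec:cases} works through two case studies, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:prob}

We first fix notation, and then state an anytime form of the validation problem of \citet{mg}.

\subsection{Notation and Preliminaries}

All norms, distances and diameters refer to the infinity norm. A cube of radius $s$ is a translate of $B_s=[-s,s]^n$ or of its interior, and $\lambda$ denotes volume. We use the Brunn--Minkowski inequality \citep[see][]{gardner} in the following form: for every nonempty compact $F\subset\R^n$ and $s\ge0$,
\begin{equation}\label{eq:bm}
\lambda(F+B_s)\ge\big(\lambda(F)^{1/n}+2s\big)^n .
\end{equation}

A model consists of a bounded measurable parameter space $\X\subset\R^n$ of positive volume and a map $G:\X\times\mathcal U\to\R^p$ that is $L$-Lipschitz in its first argument. After scaling $\X$ and adjusting $L$, we assume $\lambda(\X)=1$.

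\begin{definition}[Margin and Slope]
Given a trace $(u,y)$ and an acceptable error $\epsilon>0$, the \emph{margin} of $x\in\X$ is
\[
r(x)=\big(\|G(x,u)-y\|-\epsilon\big)/L .
\]
The trace is \emph{consistent} if $S=\{x\in\X: r(x)\le0\}$ is nonempty. The \emph{slope} $\kappa\in[0,1]$ is the smallest Lipschitz constant of $r$.
\end{definition}

The slope is unknown to the decider, and it is small when $L$ is conservative. Following \citet{mg}, we call $C_x=\{z\in\X:\|z-x\|<r(x)\}$ the \emph{elimination neighborhood} of $x$. It is disjoint from $S$.

\subsection{Problem Statement}

Throughout, $0<\delta\le1/4$ and $\Lambda=\ln(1/\delta)>1$. A \emph{decider} knows $\X$, $L$, $\epsilon$ and the trace. It evaluates $G(\cdot,u)$ at points chosen adaptively, possibly at random. It may stop with the label $\top$ (consistent), and until then it may issue reports $(\bot,\gamma)$.

\begin{problem}\label{prob}
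Find a decider such that, for every $L$-Lipschitz model and every trace:
\begin{itemize}
\item[(a)] the label $\top$ is returned only if the trace is consistent;
\item[(b)] with probability at least $1-\delta$, all reports satisfy $\gamma\le1-\lambda(S)$.
\end{itemize}
\end{problem}

With a single report, this is the guarantee in the main theorem of \citet{mg}. As there, the inconsistent region need not be exhibited. We write $T(\eta)$ for the number of evaluations made until the decider returns $\top$ or reports $\gamma\ge1-\eta$. Our deciders return $\top$ exactly when they observe a margin $r\le0$, so they satisfy (a).

\begin{definition}[Validation Cost]
For $\eta\in[0,1]$ and $s\ge0$, let
\[
\tau_\eta(s)=\min\big\{(2s)^{-n},\ \Lambda(\eta^{1/n}+2s)^{-n}\big\},\qquad
q_\eta=\min\{s\ge0:\lambda\{r\le s\}\ge\eta\}.
\]
The \emph{validation cost} of the trace is
\[
\Phi(\eta)=\int_\X\tau_\eta\big(\max\{r(x),q_\eta\}\big)\,dx .
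\]
\end{definition}

The function $\tau_\eta(s)$ is nonincreasing in both variables, so $\Phi$ is nonincreasing. For $c\ge1$,
\begin{equation}\label{eq:scale}
\tau_\eta(cs)\ge c^{-n}\tau_\eta(s),\qquad \tau_{c\eta}(s)\ge c^{-1}\tau_\eta(s).
\end{equation}

\section{Adaptive Model Validation with Optimal Confidence}\label{sec:approach}

Section~\ref{sec:naive} reviews what independent samples provide. Sections~\ref{sec:prune} and~\ref{sec:audit} give two adaptive deciders, the second of which scales better with the dimension. Section~\ref{sec:opt} shows that they are optimal.

\subsection{Naive Approach}\label{sec:naive}

Suppose that $K$ independent uniform samples all miss $S$. ModelGuard reports
\[
\bar\gamma=1-\frac{1-2e^{-2Kc^2}}{\delta-2e^{-2Kc^2}}\,(\Sigma+c),
\]
where $\Sigma\ge0$ is computed from the margins. The denominator vanishes at the printed value $c=\sqrt{\ln(2/\delta)/(2K)}$, so $c$ must be taken larger. The fraction is then at least $1/\delta$, and $\bar\gamma\ge1-\eta$ forces $K\ge\ln(2/\delta)/(2\delta^2\eta^2)$.

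The samples miss $S$ with probability $(1-\lambda(S))^K$, so $\gamma=\delta^{1/K}$ is also valid \citep{kt,tbd}. This needs only about $\Lambda/\eta$ samples, and is the real baseline. Its weakness is that it ignores the margins.

\subsection{Stratified Sampling with Pruning}\label{sec:prune}

Our first decider, $h_P$, combines Lipschitz pruning on a tree, as in \citet{bcg} and \citet{bernard}, with the one-point-per-cell sampling of \citet{haber}.

Starting from $\X$, cut each cell into two halves of equal volume, perpendicular to a longest side of its bounding box. This gives $2^j$ cells at depth $j$. The root carries a uniform random point. When a cell is cut, the half containing its point inherits that point, and the other half receives a fresh uniform one. By induction, the points $x_Q$ of the cells $Q$ at a fixed depth are independent and uniform in their cells.

At depth $j=0,1,\dots$, the decider evaluates the new points of its current cells and discards every cell with $r(x_Q)>\operatorname{diam}Q$. If $m_j$ cells are kept, it reports
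\begin{equation}\label{eq:prune}
\gamma_j=\max\big\{\delta^{2^{-j}},\ 1-m_j2^{-j}\big\}
\end{equation}
and continues with the halves of the kept cells.

When $\X$ is an axis-parallel box with shortest side $\ell$, we put
\[
b=\ell^{-n},\qquad j_0=\lceil\log_2b\rceil,\qquad w_j=\tfrac12\,2^{-j/n}.
\]
Thus $b=1$ for a cube, and $2^{j_0}<2b$. We note that
\begin{equation}\label{eq:diam}
\text{every cell of depth $j\ge j_0$ has diameter at most $4w_j$.}
\end{equation}
Indeed, let $2d$ be the longest side of the cell. Each side has either been halved, and is at least $d$, or is intact, and is at least $\ell$. Since the volume is $2^{-j}\le\ell^n$, we must have $d\le\ell$. Hence $d^n\le2^{-j}$.

\begin{thm}\label{thm:prune}
On every parameter space, $h_P$ solves Problem~\ref{prob} and $T(\eta)\le2\Lambda/\eta$. If $\X$ is a box, then also
\[
T(\eta)\le2\cdot9^n\,\Phi(\eta)+2b\qquad\text{for all }\eta\in[0,1].
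\]
\end{thm}

\begin{proof}
A cell that meets $S$ is never discarded, so the second term of \eqref{eq:prune} is always valid. Let $j$ be the least depth with $\delta^{2^{-j}}\ge1-\lambda(S)$. If there is none, (b) is clear. Otherwise an invalid report requires all points of depth $j$ to miss $S$. By the inequality of arithmetic and geometric means, this has probability
\[
\prod_Q\big(1-2^j\lambda(S\cap Q)\big)\le(1-\lambda(S))^{2^j}\le\delta .
\]

Passing from depth $j$ to depth $j+1$ costs $m_j\le2^j$ evaluations. These count towards $T(\eta)$ only if $\gamma_j<1-\eta$, which implies $2^j<\Lambda/\eta$ and $m_j2^{-j}>\eta$. Summing over $j$ gives $T(\eta)\le2\Lambda/\eta$.

Now let $\X$ be a box. The root and the depths $j<j_0$ cost at most $2^{j_0}$ in total. At a counted depth $j\ge j_0$, \eqref{eq:diam} gives $r\le8w_j$ on the kept cells, and therefore $q_\eta\le8w_j$. Also $\eta^{1/n}\le2\Lambda^{1/n}w_j$. The integrand $f$ of $\Phi(\eta)$ thus satisfies $f\ge(18w_j)^{-n}=9^{-n}2^j$ on the kept cells. These depths cost at most
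\[
\sum_j2^j\lambda\{2^j\le9^nf\}\le2\cdot9^n\int_\X f .\qedhere
\]
\end{proof}

Like ModelGuard, $h_P$ makes no pairwise comparisons between samples. If a final depth $J$ is prescribed, a depth-first traversal stores only $O(J)$ cells. For $\delta=\eta=0.01$, it stops by depth $9$, after at most $512$ evaluations, whereas the ModelGuard formula needs more than $2\cdot10^8$. Its drawback is the factor $9^n$.

\subsection{Random Sampling with Margin Audits}\label{sec:audit}

The second decider, $h_A$, rests on the following observation. If $S$ has volume $\eta$, then $r\le\sigma$ on $S+B_\sigma$, and by \eqref{eq:bm} this set has volume at least $(\eta^{1/n}+2\sigma)^n$. It can be exponentially easier to hit than $S$. We therefore use a coarse tree to \emph{predict} that the margin exceeds $\sigma$ near a region, and use separate points to \emph{audit} the prediction. Predictions rely on a guess of the slope, which is raised whenever an audit fails. Validity does not depend on the guess being right.

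Let $\X$ be a box. Extend $r$ to $\R^n$ by composing it with the coordinatewise projection onto $\X$. This preserves its Lipschitz constant, and each value still costs one evaluation. Let $\Pi_j$ be independent Poisson processes on $\R^n$ with intensities $2^j$. They are drawn once, and no point is evaluated twice.

The decider works in rounds indexed by $(i,k)$, where $\eta_i=2^{-i}$ sets the accuracy and $k/(3n)$ is the guessed slope. Round $(i,k)$ uses the thresholds
\begin{equation}\label{eq:sigma}
\sigma_j=\min\Big\{w_j,\ \max\big\{0,\ (\Lambda+k)^{1/n}w_j-\tfrac12\eta_i^{1/n}\big\}\Big\}
\end{equation}
and is given in Algorithm~\ref{alg}. The first round is $(1,1)$. A successful round $(i,k)$ is followed by $(i+1,k)$, and a failed one by $(i,k+1)$. Each round is finite, because $\sigma_j=0$ for large $j$.

\begin{algorithm}[ht]
\caption{Round $(i,k)$ of $h_A$ (any observed margin $r\le0$ stops the decider with $\top$)}\label{alg}
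\begin{algorithmic}
\State $j\gets j_0$; all cells of depth $j_0$ are open
\Repeat
\State evaluate $r$ at the center $c_Q$ of each open cell $Q$
\State call $Q$ \emph{ready} if $\sigma_j=0$ or $r(c_Q)>\sigma_j+kw_j/n$
\State $U_j\gets$ the union of the ready cells, with their boundaries
\State $P_j\gets$ the lattice $2w_j\mathbb Z^n$ if $\sigma_j=w_j$, and $\Pi_j$ otherwise
\State evaluate $r$ on $P_j\cap(U_j+B_{\sigma_j})$ \Comment{audit}
\State \textbf{if} one of these values is at most $\sigma_j$ \textbf{then return} failure
\State open cells $\gets$ the halves of the open cells that are not ready; $j\gets j+1$
\Until{the open cells have total volume at most $\eta_i$}
\State report $\gamma=\max\{1-2\eta_i,\ \text{total volume of the sets $U_j$ audited on a lattice}\}$
\State \textbf{return} success
\end{algorithmic}
\end{algorithm}

The effect of the boundary of $\X$ is measured by the largest margin relative to the box,
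\[
\omega=\min\Big\{\tfrac12,\ \ell^{-1}\max_{x\in\X}\max\{r(x),0\}\Big\}.
\]

\begin{thm}\label{thm:audit}
On a box, $h_A$ solves Problem~\ref{prob}. For every trace and all $\eta\in[0,1]$,
\[
\E\,T(\eta)\le66\,e^{n(11\kappa+4\omega)}\big(\Phi(\eta/4)+b\big).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:audit}.
\end{proof}

The decider is not told $\eta$, $\kappa$ or $\omega$. For a fixed model and trace, both $\kappa$ and $\omega$ are $O(1/L)$. Once they are $O(1/n)$, the constant is absolute. This includes the endpoint $\eta=0$, where $\Phi(0)=\int(2r)^{-n}$ for an inconsistent trace is the integral familiar from certified optimization.

\subsection{Optimality}\label{sec:opt}

The next bound holds for each individual trace, even against a decider designed for that trace. Put
\[
\nu=\min\{2\Lambda,\ 20n\ln(n+2)\}.
\]

\begin{thm}\label{thm:lower}
Consider any parameter space, any inconsistent trace with slope $\kappa<1$, and $\eta\in[0,1/2]$. If a decider solves Problem~\ref{prob} and has $T(\eta)\le K$ with probability at least $1/2$ on this trace, then
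\[
K\ge\frac{(1-\kappa)^{2n}}{1320\,\nu}\,\Phi(2\eta).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The new case is $\eta>0$. At $\eta=0$, the argument of \citet{zhao} gives a sharper constant. As in \citet{bcg}, the condition $\kappa<1$ cannot be dropped: the margin $r_0+x_1$ on $[0,1]^n$ is certified by one evaluation for every $r_0>0$, although $\Phi(0)\to\infty$ as $r_0\to0$.

\begin{cor}\label{cor:opt}
In the setting of Theorem~\ref{thm:lower}, let $\X$ be a box and $\eta\le1/8$. Then $h_A$ satisfies
\[
\E\,T(8\eta)\le\mathcal R\,(K+b)\qquad\text{and}\qquad \E\,T(\eta)\le8\mathcal R\,(K+\Lambda+b),
\]
where $\mathcal R=C\nu\,e^{n(11\kappa+4\omega)}(1-\kappa)^{-2n}$ and $C$ is an absolute constant.
\end{cor}
\begin{proof}
The first bound combines Theorems~\ref{thm:audit} and~\ref{thm:lower}. The second also uses $\Phi(\eta/4)\le8\Phi(2\eta)+8\Lambda$, which is trivial for $\eta=0$. For $\eta>0$, compare the integrands by \eqref{eq:scale} on $\{r\ge q_{2\eta}\}$. The complement has volume at most $2\eta$, and $\tau_{\eta/4}\le4\Lambda/\eta$.
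\end{proof}

For fixed $n$ and $\kappa<1$, the ratio $\mathcal R$ is bounded uniformly in the trace, $\eta$ and $\delta$. For fixed $\delta$, $\kappa\le1/2$ and $\kappa+\omega=O(1/n)$, it is bounded uniformly in the dimension. Finally, its exponential dependence on $n\kappa$ is shared by every decider.

\begin{thm}\label{thm:gap}
There is an absolute constant $c>0$ with the following property. For every $n$ and $\kappa\in(0,1]$ there are a number $K_0$, a trace, and a family of models on $[0,1]^n$ inconsistent with it, with slope at most $\kappa$ and $\omega\le1/n$, such that:
\begin{itemize}
\item[(i)] for each member, some decider of risk zero has $T(0)\le K_0$;
\item[(ii)] if one decider solves Problem~\ref{prob} and has $T(0)\le K$ with probability at least $1/2$ on every member, then $K\ge c\,(1+\kappa/2)^nK_0/(n\ln(n+2))$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:gap}.
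\end{proof}

Thus, on cubes with $\omega\le1/n$ and slope at most $\kappa$, a ratio polynomial in $n$ is achievable at all confidence levels if and only if $\kappa=O(\ln n/n)$.

\section{Case Studies}\label{sec:cases}

We compare the deciders analytically on two margin functions. Both are realized by the scalar model $G=y+\epsilon+Lr$.

\subsection{Quadratic Near Miss}

Let $\X=[-\frac12,\frac12]^n$ and $r(x)=r_0+\frac12\|x\|^2$, with $0<r_0\le\eta^{2/n}$ and $\eta\le1/2$. The model almost explains the trace at the origin, and $\kappa=1/2$. In this subsection, implied constants depend only on $n$.

The variable $v=(2\|x\|)^n$ is uniform on $[0,1]$, and $\max\{r,q_\eta\}^n\asymp\max\{v,\eta\}^2$. Hence
\[
\Phi(\eta)\asymp\Phi(2\eta)\asymp\int_0^1\min\{\Lambda/\eta,\ \eta^{-2},\ v^{-2}\}\,dv\asymp\min\big\{\sqrt{\Lambda/\eta},\ 1/\eta\big\}.
\]
So $h_P$ needs $O(\sqrt{\Lambda/\eta})$ evaluations. A decider of risk zero solves Problem~\ref{prob} with $\Lambda=1/\eta$, so by Theorem~\ref{thm:lower} it needs $\Omega(1/\eta)$.

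The same limit applies to every decider that uses independent uniform samples. Let $F$ be the central closed cube of volume $2\eta$, with radius $t$. The neighborhood $C_x$ meets $F$ only if $\|x\|<t+r_0+\|x\|/4$, which has probability $O(\eta)$. If $T(\eta)\le K$ with probability at least $1/2$, then Lemma~\ref{lem:alt} in Appendix~\ref{app:lower} gives $1/2-O(K\eta)\le\delta$. No sharper analysis of the ModelGuard sampler can therefore match $h_P$. Table~\ref{tab} collects these bounds.

\begin{table}[ht]
\centering
\caption{Evaluations needed for confidence $1-\eta$ on the quadratic near miss, for $\Lambda\le1/\eta$}\label{tab}
\begin{tabular}{ll}
\toprule
ModelGuard formula & $\Omega(\Lambda/(\delta^2\eta^2))$\\
Classical bound $\delta^{1/K}$ & $\Theta(\Lambda/\eta)$\\
Any decider with independent uniform samples & $\Omega(1/\eta)$\\
Any adaptive decider of risk zero & $\Omega(1/\eta)$\\
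$h_P$, and the optimum over all deciders & $\Theta(\sqrt{\Lambda/\eta})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Constant Margin}

Let $\X=[0,1]^n$, $r\equiv1/(4n)$ and $\eta=(2n)^{-n}$. Each elimination neighborhood has volume at most $\eta$, so exact coverage needs at least $(1-\eta)/\eta$ evaluations. The classical bound needs at least $\Lambda/(2\eta)$. Here $\kappa=0$, $\omega=1/(4n)$ and $\Phi(\eta/4)\le4\Lambda2^{-n}/\eta$. Theorem~\ref{thm:audit} gives $\E\,T(\eta)=O(\Lambda2^{-n}/\eta)$ with an absolute constant. At fixed risk, auditing the margin saves a factor of order $2^n$ over both.

\section{Conclusion and Future Work}\label{sec:concl}

We identified the number of evaluations needed to label a trace inconsistent at a given confidence and risk, and gave anytime deciders that attain it on boxes. Our bounds count model evaluations only. The decider $h_A$ stores its evaluations, and we have not optimized its bookkeeping or tested it on a physical platform. It would be useful to attain Theorem~\ref{thm:audit} with little memory, and to find the exact exponent between Corollary~\ref{cor:opt} and Theorem~\ref{thm:gap}.

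\appendix

\section{Proof of Theorem~\ref{thm:audit}}\label{app:audit}

Consider round $(i,k)$ run to its end, ignoring all audits and stops. Its open cells and its sets $U_j$ are deterministic, and the actual round performs an initial part of this run. Below, open cells and sets $U_j$ refer to these deterministic runs.

\paragraph{Constraint (b).}
Suppose that $U_j$ is audited on a lattice and contains a point $z\in S$. A lattice point within distance $w_j=\sigma_j$ of $z$ lies in $U_j+B_{\sigma_j}$ and has margin at most $\sigma_j$, so the round cannot succeed. The second term of each report is therefore valid.

If $\lambda(S)=0$, we are done. Otherwise let $i$ be the least index with $2\eta_i\le\lambda(S)$. An invalid report requires that round $(i,k)$ succeed for this $i$ and some $k\ge1$.

Fix $k$. By the previous argument, we may assume that no lattice-audited set meets $S$. For the other depths, put $S_j=S\cap U_j$ and $v_j=\lambda(S_j)$. The cells left open at the end have volume at most $\eta_i$, so $\sum_jv_j\ge\eta_i$. At these depths $\sigma_j<w_j$, and \eqref{eq:sigma} gives $2^j(\eta_i^{1/n}+2\sigma_j)^n\ge\Lambda+k$. By \eqref{eq:bm}, whenever $v_j>0$,
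\[
2^j\lambda(S_j+B_{\sigma_j})\ge2^j\big(v_j^{1/n}+2\sigma_j\big)^n\ge(\Lambda+k)\min\{1,v_j/\eta_i\}.
\]
The right-hand sides sum to at least $\Lambda+k$. Since $r\le\sigma_j$ on $S_j+B_{\sigma_j}$, success requires each $\Pi_j$ to miss this set. By independence, this has probability at most $e^{-\Lambda-k}$. The sum over $k\ge1$ is less than $\delta$.

\paragraph{The rounds that occur.}
Let $k^*=\lfloor3\kappa n\rfloor+1$. By \eqref{eq:diam}, an audit point is within distance $2w_j+\sigma_j\le3w_j$ of the center of a ready cell. If $k=k^*$ and $\sigma_j>0$, its margin exceeds $\sigma_j+k^*w_j/n-3\kappa w_j\ge\sigma_j$. If $\sigma_j=0$, a margin at most $\sigma_j$ stops the decider with $\top$. Hence $k$ never exceeds $k^*$.

Let $\eta>0$. The target is reached once a round with $2\eta_i\le\eta$ succeeds. It therefore suffices to count the points evaluated in all rounds with $\eta_i>\eta/4$ and $k\le k^*$. Let $V_j$ be the union of the depth-$j$ cells whose centers are evaluated in any of these runs. Put
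\[
f=\tau_{\eta/4}\big(\max\{r,q_{\eta/4}\}\big),\qquad \mu=k^*/n+6\kappa,\qquad H=(k^*+1)(1+\mu)^n .
\]
Define $A_{j_0}=\X$, and $A_j=\{z\in\X:2^j\le2Hf(z)\}$ for $j>j_0$.

\paragraph{Locating the evaluations.}
We claim that every $z\in\X$ within distance $4w_j$ of $V_j$ belongs to $A_j$.

Let $j>j_0$, and choose a round $(i,k)$ that processes a depth-$j$ cell within distance $4w_j$ of $z$. Write $\sigma=\sigma_{j-1}$ and $w=w_{j-1}$ for that round. The parent of the cell was not ready, so $\sigma>0$ and the parent's center has margin at most $\sigma+kw/n$. This center is within distance $6w$ of $z$. Thus
\[
r(z)\le s:=\sigma+\mu w .
\]
The same bound holds on all open cells of depth $j$ in this round. Their total volume exceeds $\eta_i>\eta/4$, so $q_{\eta/4}\le s$ as well.

Since $\sigma>0$, \eqref{eq:sigma} gives $\sigma\le w$ and $\eta_i^{1/n}+2\sigma\le2w(\Lambda+k)^{1/n}$. Therefore
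\[
2s\le2w(1+\mu),\qquad \eta_i^{1/n}+2s\le2w(1+\mu)(\Lambda+k)^{1/n}.
\]
Using $(2w)^{-n}=2^{j-1}$ and $\Lambda/(\Lambda+k)\ge1/(k^*+1)$, we obtain $f(z)\ge\tau_{\eta_i}(s)\ge2^{j-1}/H$, as claimed.

\paragraph{Counting the evaluations.}
Let $s_j=\min\{w_j,\omega\ell\}$. Whenever $U_j$ is nonempty we have $\sigma_j\le s_j$. Indeed, $\sigma_j\le w_j\le\ell/2$, and $\sigma_j$ is either zero or less than the margin of a center.

The coordinatewise increasing affine map from the box $\X+B_{2s_j}$ onto $\X$ moves each point by at most $2s_j$. Its Jacobian is at least $(1+4s_j/\ell)^{-n}\ge e^{-4n\omega}$. By the claim, it maps $V_j+B_{2s_j}$ into $A_j$. Hence
\[
\lambda(V_j+B_{2s_j})\le e^{4n\omega}\lambda(A_j).
\]

Three kinds of points are evaluated at depth $j$:
\begin{itemize}
\item centers, of which there are at most $2^j\lambda(V_j)$;
\item points of $\Pi_j$ in the deterministic set $V_j+B_{s_j}$, whose expected number is at most $2^j\lambda(V_j+B_{s_j})$;
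\item lattice points, which occur only if $s_j=w_j$. The open cubes of radius $w_j$ around them are disjoint, have volume $2^{-j}$, and lie in $V_j+B_{2s_j}$.
\end{itemize}
Each kind contributes at most $2^j\lambda(V_j+B_{2s_j})$ in expectation. Summing the geometric series pointwise,
\[
\E\,T(\eta)\le3e^{4n\omega}\sum_{j\ge j_0}2^j\lambda(A_j)\le3e^{4n\omega}\big(2b+4H\Phi(\eta/4)\big).
\]
Finally, $H\le(3\kappa n+2)e^{1+9\kappa n}\le2e^{1+11\kappa n}$ and $24e<66$.

\paragraph{The case $\eta=0$.}
If there is $x_0\in S$, then $r(x)\le\|x-x_0\|$, so $\Phi(0)=\infty$. Otherwise choose $J\ge j_0$ with $(1+k^*/n)w_J<\min_\X r$, so that every cell of depth $J$ is ready. For large $i$ we have $\eta_i<2^{-J}$, and $\sigma_j=w_j$ for all $j\le J$ and $k\le k^*$. A successful round with such an $i$ reports $\gamma=1$. The count above includes this round when $\eta>0$ is small enough, and $\Phi(\eta/4)\le\Phi(0)$. \qed

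\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The first lemma adapts the usual Lipschitz perturbation \citep{bcg,zhao} from a point to a set, and to vector outputs.

\begin{lem}\label{lem:alt}
Let a decider solve Problem~\ref{prob}, and let $F\subseteq\X$ be compact with $\lambda(F)>\eta$. On any trace, the probability that it reports $\gamma\ge1-\eta$ before evaluating a point $x$ with $C_x\cap F\ne\emptyset$ is at most $\delta$.
\end{lem}

\begin{proof}
Define $G_F$ by clipping each coordinate of $G-y$ to $[-t(x),t(x)]$, where $t(x)=\epsilon+L\dist(x,F)$, and adding $y$ back. A median of three $L$-Lipschitz functions is $L$-Lipschitz, so $G_F$ is an admissible model. Its consistent set contains $F$. If $C_x\cap F=\emptyset$, then $r(x)\le\dist(x,F)$, so $G_F(x,u)=G(x,u)$. Run the decider on both models with the same randomness. On the stated event it issues the same report for $G_F$, where that report is invalid.
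\end{proof}

It remains to find one large set $F$ that is missed with probability greater than $\delta$. We first do so for cubes of a single scale. The idea is that few cubes can form only few patterns, so some pattern must be likely.

\begin{lem}\label{lem:scale}
Let $\eta,R>0$, and let $D\subset\R^n$ be bounded and measurable with $\lambda(D)\ge2\eta$. Let $\mathcal C$ be a random finite family of cubes of radius at most $R$. Suppose that each compact $F\subseteq D$ with $\lambda(F)>\eta$ is missed by all cubes of $\mathcal C$ with probability at most $2\delta$. Then
\[
\E|\mathcal C|\ge\frac{\lambda(D)\,\tau_\eta(R)}{110\,\nu}.
\]
\end{lem}

\begin{proof}
Write $\tau=\tau_\eta(R)$, $a=\eta^{1/n}$ and $\bar K=\E|\mathcal C|$, and suppose that the conclusion fails.

\emph{Rounding.} Let $\mathcal B$ be the family of closed cubes of radius $R'=(1+1/n)R$ centered on $(2R/n)\mathbb Z^n$. Every cube of radius at most $R$ lies in a member of $\mathcal B$, and every point lies in at most $(n+2)^n$ members. Replace each cube of $\mathcal C$ by a member containing it, keeping multiplicities. The hypothesis is preserved. Each cube now has volume at most $e(2R)^n\le e/\tau$.

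\emph{Choosing a region.} Take a grid of mesh $a$ with a uniformly random offset. On average, a member of $\mathcal B$ meets $(1+2R'/a)^n\le e\Lambda/(\eta\tau)$ grid cells. Fix an offset for which the expected number of incidences between $\mathcal C$ and the cells is at most $e\Lambda\bar K/(\eta\tau)$.

Each cell contains at most volume $\eta$ of $D$. Merge the intersections of the cells with $D$ greedily into disjoint pieces of volume in $[2\eta,3\eta)$, leaving a remainder of volume less than $2\eta$. There is at least one piece, and hence there are at least $\lambda(D)/(5\eta)$.

For a piece $W$, let $N_W$ be the number of cubes of $\mathcal C$ that meet $W$, and let $Y_W=\sum_{B\in\mathcal C}\lambda(B\cap W)$. The bounds above give
\[
\sum_W\E\Big[\frac{N_W}{\Lambda}+\frac{Y_W}{\eta}\Big]\le\frac{2e\bar K}{\eta\tau}.
\]
For some piece $W$, the summand is at most $10e\bar K/(\tau\lambda(D))<1/(4\nu)$. Fix this piece and put $m=\Lambda/\nu$. By Markov's inequality, the event
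\[
\mathcal G=\{N_W\le m,\ Y_W\le\eta/\nu\}
\]
has probability at least $3/4$.

If $m<1$, then all of $W$ is missed on $\mathcal G$. Since $W$ contains a compact set of volume greater than $\eta$ and $3/4>2\delta$, this is a contradiction. So $m\ge1$, which forces $\nu=20n\ln(n+2)>4$.

\emph{Counting patterns.} Give each member $B$ of $\mathcal B$ that meets $W$ the weight $\lambda(B\cap W)$. The total weight is at most $3\eta(n+2)^n$. Let $t=\eta/(4m)$. Place each member of weight at least $t$ in a group of its own. Merge the others greedily into groups of weight in $[t,2t)$, with at most one lighter group left over. The number of groups is at most
\[
12m(n+2)^n+1\le M:=13m(n+2)^n .
\]
The \emph{pattern} of $\mathcal C$ is the set of groups that contain a cube of $\mathcal C$.

A pattern that occurs on $\mathcal G$ has at most $m$ groups, and their total weight is at most $Y_W+2tm\le3\eta/4$. Remove all members of these groups from $W$. What is left has volume at least $5\eta/4$, so it contains a compact set $F$ with $\lambda(F)>\eta$. This set depends only on the pattern, and it is missed whenever the pattern occurs. Each such pattern therefore has probability at most $2\delta$.

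By the binomial theorem, the number of sets of at most $m$ groups is at most
\[
(M/m)^m(1+m/M)^M\le\big(13e(n+2)^n\big)^m\le(n+2)^{5nm}=\delta^{-1/4}.
\]
Hence $3/4\le\mathbb P[\mathcal G]\le2\delta^{3/4}\le2^{-1/2}$, a contradiction.
\end{proof}

We now prove the theorem by adding up the scales. Let $\eta>0$, and condition on the event $T(\eta)\le K$. Consider the neighborhoods of the points evaluated up to time $T(\eta)$. There are at most $K$ of them. By Lemma~\ref{lem:alt}, each compact subset of $\X$ of volume greater than $\eta$ is missed by all of them with conditional probability at most $2\delta$.

Put $\bar r=\max\{r,q_{2\eta}\}$, $f=\tau_\eta(\bar r)$ and $f_0=\tau_\eta(q_{2\eta})$. Then $\int_\X f\ge\Phi(2\eta)$. Partition $\X$ into the layers
\[
D_j=\{2^{-j-1}f_0<f\le2^{-j}f_0\},\qquad j\ge0 .
\]
Call $j$ \emph{large} if $\lambda(D_j)\ge2\eta$. The index $0$ is large, because $D_0\supseteq\{r\le q_{2\eta}\}$. In the sum $\sum_j2^{-j}f_0\lambda(D_j)\ge\int_\X f$, the indices that are not large contribute at most $2\eta f_0$, which is at most the term $j=0$. Therefore
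\begin{equation}\label{eq:large}
\sum_{j\text{ large}}2^{-j}f_0\lambda(D_j)\ge\tfrac12\Phi(2\eta).
\end{equation}

Let $g=(1-\kappa)^{-n}$. Since $\tau_\eta$ is continuous and strictly decreasing to zero, there is $t_j$ with $\tau_\eta(t_j)=2^{-j-1}f_0$, and $r\le t_j$ on $D_j$. If $C_x$ meets $D_j$, then $r(x)\le t_j+\kappa r(x)$. So $C_x$ has radius at most $R_j=t_j/(1-\kappa)$, and \eqref{eq:scale} gives $\tau_\eta(R_j)\ge2^{-j-1}f_0/g$. Let $K_j$ be the number of neighborhoods that meet $D_j$. For each large $j$, Lemma~\ref{lem:scale} under the conditional law yields
\begin{equation}\label{eq:layer}
\E K_j\ge\frac{2^{-j}f_0\lambda(D_j)}{220\,\nu g}.
\end{equation}

On $C_x$, the margin lies between $(1-\kappa)r(x)$ and $(1+\kappa)r(x)$. By \eqref{eq:scale}, $f$ varies there by a factor of at most $((1+\kappa)/(1-\kappa))^n\le g^2$. Thus $C_x$ meets at most $2+2\log_2g\le3g$ layers, and $\sum_jK_j\le3gK$. With \eqref{eq:large} and \eqref{eq:layer}, this gives
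\[
3gK\ge\frac{\Phi(2\eta)}{440\,\nu g},
\]
which is the claim. The case $\eta=0$ follows by letting $\eta\downarrow0$, since $T(\eta)\le T(0)$ and $\Phi(2\eta)\uparrow\Phi(0)$ by monotone convergence. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We hide small peaks of the margin at the centers of a random covering, in the spirit of \citet{rogers}. Put
\[
R=\frac1{16n},\qquad \rho=\frac{R}{1+\kappa/2},\qquad \theta=2\ln\big(20(16n^2)^n\big).
\]
Let $\X_1=[2R,1-2R]^n$ and $\X_2=[4R,1-4R]^n$, so that $\lambda(\X_2)\ge1/2$. Let $Z$ be a Poisson process on $\X=[0,1]^n$ with intensity $\theta(2R)^{-n}$, and define
\[
r_Z(x)=\max\big\{\rho,\ R-\kappa\dist\big(x,\ Z\cup(\X\setminus\X_1)\big)\big\}.
\]
This is the margin of the model $y+\epsilon+Lr_Z$. It is positive and $\kappa$-Lipschitz, and $\omega=R$.

\paragraph{Part (i).}
Call $Z$ \emph{good} if $|Z|\le20\theta(2R)^{-n}$ and the open cubes of radius $R$ around its points cover $\X_1$. Our family consists of the models with good $Z$.

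The first condition fails with probability at most $1/20$, by Markov's inequality. For the second, divide $\X_1$ into at most $(16n^2)^n$ cubes of side $R/n$. Such a cube is covered if $Z$ has a point at distance less than $R(1-1/(2n))$ from its center. This region lies in $\X$ and has volume at least $(2R)^n/2$. The second condition thus fails with probability at most $(16n^2)^ne^{-\theta/2}=1/20$. So $Z$ is good with probability at least $9/10$.

The layer $\X\setminus\X_1$ is tiled by at most $(2R)^{-n}$ cubes of radius $R$. For a good $Z$, consider the decider that evaluates their centers and the points of $Z$, and reports the volume of the union of the elimination neighborhoods. It has risk zero on every model. On $r_Z$ all these points have margin $R$, so it reports $\gamma=1$ within $K_0=(20\theta+1)(2R)^{-n}$ evaluations.

\paragraph{Part (ii).}
Let $\Omega$ be the part of $\X_2$ covered by the closures of the neighborhoods of the first $K$ evaluated points. Fix a good $Z$ and a point $z\in\X_2$. Apply Lemma~\ref{lem:alt} with $\eta=0$ to closed cubes shrinking to $z$. This shows that $z\in\Omega$ with probability at least $1/2-\delta\ge1/4$. Averaging over $z$ and $Z$,
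\[
\E\,\lambda(\Omega)\ge\tfrac9{10}\cdot\tfrac14\cdot\tfrac12>\tfrac1{10}.
\]

Say that an evaluation at $x$ \emph{reveals} the points of $Z$ in $x+B_{\rho/2}$. Since $R-\kappa\rho/2=\rho$, these points determine $r_Z(x)$. Given the decider's randomness and everything revealed so far, $Z$ is still a Poisson process outside the inspected cubes. The first $K$ evaluations therefore reveal at most $K\theta(2R)^{-n}\rho^n\le K\theta2^{-n}$ points in expectation.

If the closure of $C_x$ meets $\X_2$, then $x$ is at distance at least $R>\rho/2$ from $\X\setminus\X_1$. So either $r_Z(x)=\rho$, or $r_Z(x)=R-\kappa\|x-z\|$ for a revealed point $z$ with $\|x-z\|\le\rho/2$. In the second case, $C_x$ lies within distance $R+(1-\kappa)\rho/2=3\rho/2$ of $z$. Hence
\[
\E\,\lambda(\Omega)\le K(2\rho)^n+K\theta2^{-n}(3\rho)^n=K(2\rho)^n\big(1+\theta(3/4)^n\big).
\]
Since $\theta=O(n\ln(n+2))$, the last factor is bounded by an absolute constant. For absolute constants $c',c>0$, we conclude that
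\[
K\ge c'(2\rho)^{-n}=c'(1+\kappa/2)^n(2R)^{-n}\ge\frac{c\,(1+\kappa/2)^nK_0}{n\ln(n+2)} .
\]
This proves (ii). \qed

\end{document}
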